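\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{Sublinearly Structured Deep Neural Networks Approximate Compositional Functions Optimally by Sharing Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation theory of deep neural networks (DNNs) for compositional functions gives each constituent its own subnetwork. Sublinearly structured DNNs restrict the number of neurons but not the number of connections, which raises a question: \emph{can the constituents share their neurons?} We prove that they can, even when they are unrelated functions of different variables. Consider a balanced tree with $d_0$ inputs and $D$ distinct nonexpansive, $\beta$-smooth constituents of arity $s$. Up to logarithmic factors, $d_0+(D\eps^{-s/\beta})^{1/3}$ ReLU neurons achieve $L^2$ error $\eps$ under every input distribution, and this many are necessary in the worst case. When $D=d_0=n^\alpha$, the optimal error of a sublinear DNN is thus $n^{-(3-\alpha)\beta/s+o(1)}$. The existing guarantee, for $\beta=1$, is $n^{-(1-\alpha)/s+o(1)}$, and separate subnetworks cannot reach the optimum. The proof rests on an exact result: a network with $N$ neurons, up to logarithmic factors, can store $N^3$ arbitrary bits and return any $N$ of them in one forward pass.
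\end{abstract}

\section{Introduction}

Compositional structure is a leading explanation for the success of DNNs in high dimensions. If a target function is assembled along a graph from constituents with few arguments, one can approximate each constituent by a small network and connect these networks along the same graph (Poggio et al., 2017). The neuron count is then a product: the number of nodes times the cost of one constituent.

Kim, Sun and Liang (2026) call a DNN \emph{sublinear} if its input dimension, output dimension and total number of hidden neurons are all $o(n)$, where $n$ is the sample size. Two aspects of this definition matter here. The input dimension may grow polynomially, so the number of nodes cannot be treated as a constant. Also, connections are not counted. For Lipschitz compositional functions of $d_0=O(n^\alpha)$ variables and arity $s$, their Theorem 3 gives the error $n^{-(1-\alpha-\delta)/s}$ for every small $\delta>0$, and they leave a full description of the approximation power open. The network behind their bound copies the graph, so it leaves almost all the permitted connections unused. We ask whether these connections allow one neuron to serve many constituents.

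One might expect that they do not. The constituents may have nothing in common, they read different variables, and all of them are needed on the same input. Nevertheless, we show that for a balanced tree with $D$ distinct $\beta$-smooth constituents, the number of neurons needed for $L^2$ error $\eps$ is
\begin{equation}\label{eq:law}
d_0+\big(D\,\eps^{-s/\beta}\big)^{1/3},
\end{equation}
up to logarithmic factors. Hence polylogarithmically many neurons per node already give the error $d_0^{-2\beta/s}$, although a single constituent on its own needs about $d_0^{2/3}$ neurons for this accuracy. If each level repeats one constituent, as in a convolutional model, the costs of dimension and accuracy simply add.

The construction sends all constituents through the same weight matrix at once. Each computation is assigned a prime, and the interference from the others vanishes modulo that prime.

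We know of no earlier result that determines the joint dependence of the neuron count on the dimension and the accuracy for these classes, or that obtains such savings for unrelated constituents. Our results concern what networks can represent, and we make no claim about gradient training. The networks are deep, have high-precision weights, and may fail on a set of arbitrarily small probability. Section~\ref{sec:structure} shows to what extent these properties are forced.

\paragraph{Related Works}
Compositional classes are studied by Poggio et al.\ (2017) and Schmidt-Hieber (2020), and recently by Nagler and Langer (2026), Yang and Fan (2026) and Huang et al.\ (2026). These works fix the graph or use one subnetwork per node. For a single constituent, bit extraction (Bartlett et al., 1998) reduces the cost from $\eps^{-s/\beta}$ to about $\eps^{-s/(2\beta)}$ neurons (Yarotsky, 2018; Lu et al., 2021); see Vardi et al.\ (2022) for memorization. Two layers of width $N$ can also store order $N^2$ numbers (Yun et al., 2019). Together these two devices account for the exponent $1/3$ in \emph{one} table lookup, in line with the capacity bound of Bartlett et al.\ (2019). Our contribution is that $N$ lookups cost hardly more than one.

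Uhlig (1974) showed that many copies of a worst-case Boolean function can be computed for about the price of one, when gates have bounded fan-in. His method splits a table into parts, as do shared-memory simulations (Upfal and Wigderson, 1987) and batch codes (Ishai et al., 2004). Splitting is harmless when cost is proportional to table size. For neurons it is not, since $J$ separate parts cost $J^{2/3}$ times as much as the whole. Lemma~\ref{lem:crt} removes this loss. Neuron sharing is also studied as computation in superposition (H\"anni et al., 2024; Adler and Shavit, 2024), under the assumption that few inputs are active. We need no sparsity.

We borrow three tools. Parallel arithmetic through the Chinese remainder theorem is familiar from homomorphic encryption (Smart and Vercauteren, 2014); Fan et al.\ (2026) use the same theorem to encode one function in a network with special activations. Routing by sorting follows Nassimi and Sahni (1981). The recursive hashing in Lemma~\ref{lem:hash} follows Christiani et al.\ (2015).

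\section{DNNs and Their Compositional Targets}

Let $\Psi(z)=\max\{z,0\}$ act coordinatewise. A DNN with $h\ge1$ hidden layers is a map
\[
f_\theta=\mathcal A_{h+1}\circ\Psi\circ\mathcal A_h\circ\cdots\circ\Psi\circ\mathcal A_1,
\]
where $\mathcal A_l:\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ is affine with weight matrix $w_l$. It has $N=d_1+\cdots+d_h$ neurons. There are no skip connections, so neurons that only carry a value forward are counted. As an intermediate device we also use \emph{circuits}. A gate of a circuit applies $\Psi$ to an affine function of the inputs and of any earlier gates, and the outputs are affine functions of the inputs and gates.

Fix an integer $s\ge2$ and real numbers $\beta\ge1$ and $B\ge1$. Put $q=\lceil\beta\rceil-1$. A \emph{compositional function} with $H$ levels is a map
\[
f=F_H\circ\cdots\circ F_1,\qquad F_\ell:[0,1]^{k_{\ell-1}}\to[0,1]^{k_\ell},\qquad k_0=d_0,
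\]
in which each coordinate of $F_\ell$ applies a \emph{constituent} $g:[0,1]^s\to[0,1]$ to $s$ coordinates of the preceding level. Let $K=k_0+\cdots+k_H$ be the number of nodes, and let $D$ be the number of distinct constituents.

\begin{assumption}\label{ass:1}
For every constituent $g$: (i) the partial derivatives of order at most $q$ are bounded by $B$, and those of order $q$ are $(\beta-q)$-H\"older with constant $B$; (ii) $|g(u)-g(v)|\le\|u-v\|_\infty$.
\end{assumption}

Part (i) is the usual smoothness condition. Part (ii) prevents errors from being amplified along the graph. The case $\beta=1$ is the Lipschitz case. Any acyclic graph of height $H$ can be put in this form by inserting identity nodes, which multiplies $K$ by $O(H)$.

For $d_0=s^H$ and $3\le D\le d_0+1$, let $\cT(d_0,D)$ be the class of compositional functions on the complete $s$-ary tree that satisfy Assumption~\ref{ass:1} and have at most $D$ distinct constituents. Taking $D\ge d_0$ imposes no ties between nodes. Throughout, $[A]=\{0,\ldots,A-1\}$, and $c,C$ are positive constants that depend at most on $s,\beta,B$ and may change from line to line.

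\section{Neuron Sharing in Sublinear DNNs}

We first solve the problem for finite tables, and then turn to approximation and prediction. All proofs are in the Appendix.

\subsection{Simultaneous Table Lookup}

\begin{lemma}[Unrelated tables]\label{lem:crt}
Let $R,A\ge2$, and let $T_1,\ldots,T_R:[A]^2\to\{0,1\}$ be arbitrary. There is a DNN with $O\{(R+A)\log^4(R+A)\}$ neurons and $O\{R\log R+\log^2(R+A)\}$ hidden layers that maps $(i_a,j_a)_{a\le R}$ to $(T_a(i_a,j_a))_{a\le R}$ for all $i_a,j_a\in[A]$.
\end{lemma}

The idea is visible for $R=2$. Choose one integer matrix $W$ such that $W_{ji}$ equals $T_1(i,j)$ modulo $2$ and $T_2(i,j)$ modulo $3$. Feed it the activation $3$ at position $i_1$ and $4$ at position $i_2$, and combine its outputs $j_1$ and $j_2$ with the same coefficients. The result is
\[
9W_{j_1i_1}+12\,(W_{j_1i_2}+W_{j_2i_1})+16W_{j_2i_2},
\]
whose residues modulo $2$ and $3$ are the two answers.

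Lemma~\ref{lem:crt} allows one query per table. Arbitrary queries to one large table must first be spread over different parts of it, by a rule that the network can afford to compute.

\begin{lemma}[Spreading the queries]\label{lem:hash}
Let $J\ge2r$ be a power of two, and suppose $V:=256J<2^r$. Write $u\in\{0,1\}^r$ as $(u',u'')$, where $u'$ has $\log_2V$ bits. There are maps $\chi_1,\ldots,\chi_{r+3}:\{0,1\}^r\to[V]$ with the following properties.
\begin{enumerate}
\item[(i)] For every nonempty set $S$ of at most $J$ strings, there is a $\nu$ for which more than half of the members of $S$ are isolated, meaning that no other member has the same value of $\chi_\nu$.
\item[(ii)] For all $\nu,y,u''$, fewer than $2r$ strings $u'$ satisfy $\chi_\nu(u',u'')=y$.
\item[(iii)] A circuit with $Jr^{O(1)}$ gates and depth $r^{O(1)}$ evaluates all the maps on any $J$ strings.
\end{enumerate}
\end{lemma}

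\begin{theorem}[Simultaneous lookup]\label{thm:memory}
There is an absolute constant $C$ with the following property. Let $r,J\ge1$ and $\lambda=C\{r+\log(2J)\}^C$. For every $T:\{0,1\}^r\to\{0,1\}$, the map
\[
(u_1,\ldots,u_J)\longmapsto\big(T(u_1),\ldots,T(u_J)\big)
\]
is computed exactly on $\{0,1\}^{rJ}$ by a DNN with at most $\lambda(J+\sqrt{2^r/J})$ neurons and at most $\lambda J$ hidden layers. It is also computed exactly by a DNN with at most $\lambda(J+2^{r/3})$ neurons.
\end{theorem}

\subsection{Optimal Approximation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $f$ be a compositional function satisfying Assumption~\ref{ass:1}, let $P$ be any probability distribution on $[0,1]^{d_0}$, and let $\eps,\eta\in(0,1/2)$. Put $M=D(H/\eps)^{s/\beta}$ and $\Lambda=C\log^C(K/\eps)$. There is a DNN with values in $[0,1]^{k_H}$ such that
\[
P\{x:\|f(x)-f_\theta(x)\|_\infty>\eps\}\le\eta
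\qquad\text{and}\qquad N\le\Lambda\,(K+HM^{1/3}).
\]
For every integer $t\ge K$, the same accuracy is achieved with $h\le\Lambda Ht$ and $N\le\Lambda H(t+\sqrt{M/t})$.
\end{theorem}

The size does not depend on $P$ or $\eta$. The same bounds therefore hold for approximation in $L^p(P)$, for every $p<\infty$.

\begin{remark}
If the constituents have Lipschitz constant $L>1$, the proof applies with $\eps L^{-H}$ in place of $\eps$ in $M$ and $\Lambda$. The accuracy and size bounds also hold for tanh and sigmoid networks. Indeed, for these activations, a network of width $3$ with two hidden layers approximates $\Psi$ arbitrarily well on any bounded interval (Zhang et al., 2024), and it can be substituted for each neuron.
\end{remark}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $B_0,\eps_0>0$, depending only on $s$ and $\beta$, such that the following holds when $B\ge B_0$. For each class $\cT(d_0,D)$ there is an absolutely continuous distribution $P$ with this property. If $\eps\le\eps_0$, and every member of the class is within $\eps$ in $L^2(P)$ of a DNN with at most $N$ neurons and at most $h$ hidden layers, then
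\[
N\ge c\,\big\{d_0+(D\eps^{-s/\beta})^{1/3}\big\}
\qquad\text{and}\qquad
N^2h\log(2N)\ge c\,D\eps^{-s/\beta}.
\]
The architecture may depend on the target.
\end{theorem}

We assume $B\ge B_0$ from now on. A complete tree has $K\le2d_0$ and $H\le\log_2d_0$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} establish \eqref{eq:law}. Define
\[
\mathcal E(N)=\sup_P\ \sup_{f\in\cT(d_0,D)}\ \inf_{\theta}\ \|f-f_\theta\|_{L^2(P)},
\]
where the infimum is over DNNs with at most $N$ neurons. Solving \eqref{eq:law} for $\eps$ gives the following rates.

\begin{corollary}\label{cor:rate}
Let $d_0=n^{\alpha+o(1)}$, $D=n^{\gamma+o(1)}$ and $N=n^{\tau+o(1)}$, where $0<\alpha<1$ and $0\le\gamma\le\alpha$. If $\tau<\alpha$, then $\mathcal E(N)\ge\eps_0$ for large $n$. If $\tau>\alpha$, then
\[
\mathcal E(N)=n^{-(3\tau-\gamma)\beta/s+o(1)}.
\]
In particular, the optimal error of sublinear DNNs is $n^{-(3-\gamma)\beta/s+o(1)}$.
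\end{corollary}

The error exponent jumps at $\tau=\alpha$, from zero to at least $2\alpha\beta/s$. Table~\ref{tab:rates} compares the designs. Its third row follows from Theorem~\ref{thm:lower} with $H=1$: a subnetwork able to approximate an arbitrary constituent needs $c\eps^{-s/(3\beta)}$ neurons. As $\alpha\to1$, the exponents for separate subnetworks tend to zero, whereas those for shared neurons do not.

\begin{table}[ht]
\centering
\caption{Errors $n^{-\kappa\beta/s+o(1)}$ of sublinear DNNs on a tree with $d_0=n^\alpha$ inputs. The first two rows also hold in the uniform norm.}
\label{tab:rates}
\begin{tabular}{lc}\toprule
Design & $\kappa$\\\midrule
Separate subnetworks (Kim et al., 2026, for $\beta=1$) & $1-\alpha$\\
Separate subnetworks from Yarotsky (2018) or Lu et al.\ (2021) & $2(1-\alpha)$\\
Any separate subnetworks & $\le3(1-\alpha)$\\
Shared neurons, unrelated constituents (optimal) & $3-\alpha$\\
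Shared neurons, $D=O(\log d_0)$ constituents (optimal) & $3$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Prediction with the Fewest Neurons}

Suppose that $Y_i=f(X_i)+e_i$ for $i=1,\ldots,n$, where $f\in\cT(d_0,d_0)$, and the variables $X_i\sim P$ and $e_i\sim N(0,1)$ are independent. The risk of an estimator is $\sup_f\E\|\hat f-f\|^2_{L^2(P)}$.

\begin{corollary}\label{cor:reg}
Let $d_0=n^{\alpha+o(1)}$ with $0<\alpha<1$, and let $n$ be large. Put $\eps_n=(d_0/n)^{\beta/(2\beta+s)}$ and $N_n=d_0+(n\eps_n^2)^{1/3}$.
\begin{enumerate}
\item[(i)] For every $P$ there is a finite family of DNNs, each with at most $N_n\log^Cn$ neurons, over which least squares has risk at most $\eps_n^2\log^Cn$.
\item[(ii)] For the distribution of Theorem~\ref{thm:lower}, every estimator has risk at least $c\eps_n^2$. A DNN estimator with risk $\eps_n^2n^{o(1)}$ needs $N_nn^{-o(1)}$ neurons.
\end{enumerate}
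\end{corollary}

Thus $d_0^{1+o(1)}$ neurons attain the minimax rate, up to logarithms, exactly when $\alpha\ge s/(4\beta+3s)$. For Lipschitz functions on a binary tree, the threshold is $\alpha=1/5$.

\section{Structure Analysis for Optimal DNNs}\label{sec:structure}

Write $M_0=D\eps^{-s/\beta}$, and ignore logarithmic factors in this paragraph. For depths $h\ge d_0$, take $t=\max\{K,\min(h,\lceil M_0^{1/3}\rceil)\}$ in Theorem~\ref{thm:upper}. Together with Theorem~\ref{thm:lower}, this shows that the optimal size at depth $h$ is
\[
d_0+M_0^{1/3}+\sqrt{M_0/h}.
\]
When $M_0\ge d_0^3$, networks of minimal size must therefore have depth comparable to $N$, so most of their layers are narrow. Kim et al.\ (2026) consider networks with a few wide layers and many narrow ones for a different reason, namely to meet their conditions on hidden-layer noise. High precision is also necessary. If all parameters lie in a fixed set of $2^b$ values, there are at most $2^{CN^2b}$ networks, and the proof of Theorem~\ref{thm:lower} gives $N^2b\ge cM_0$.

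Narrow layers conflict with uniform approximation. As a result, the exceptional set in Theorem~\ref{thm:upper} cannot be removed in general.

\begin{proposition}\label{prop:sup}
Consider all maps $f(x)=(g_1(x_{(1)}),\ldots,g_m(x_{(m)}))$, where the $x_{(k)}$ are disjoint blocks of $s$ variables and the $g_k$ satisfy Assumption~\ref{ass:1}. If $\eps\le\eps_0$, and each such map is uniformly within $\eps$ of a DNN with at most $N$ neurons, then $N^3\log(2N)\ge c\,m^2\eps^{-s/\beta}$.
\end{proposition}

For example, at $\eps=m^{-2\beta/s}$ uniform approximation needs $m^{4/3-o(1)}$ neurons. Discarding a set of arbitrarily small probability reduces this to $m^{1+o(1)}$.

\section{Conclusion}

When neurons are counted and connections are free, copying the graph of a compositional function is suboptimal by a power of the dimension. Unrelated constituents can share neurons, and \eqref{eq:law} gives the resulting cost up to logarithms. We have not determined the optimal size for scalar targets in the uniform norm, for networks of depth much smaller than $d_0$, or for graphs whose height grows polynomially.

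\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Adler, M. and Shavit, N. (2024). On the complexity of neural computation in superposition. arXiv:2409.15318.

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20.

Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10.

Batcher, K. (1968). Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}.

Christiani, T., Pagh, R. and Thorup, M. (2015). From independence to expansion and back again. \emph{STOC}.

Fan, F.-L., Li, Z.-Y., Wang, C.-Y. and Wang, J.-J. (2026). On explicit super-expressive approximation for neural networks. arXiv:2607.06781.

H\"anni, K., Mendel, J., Vaintrob, D. and Chan, L. (2024). Mathematical models of computation in superposition. arXiv:2408.05451.

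Huang, S., Fiorito, L., Rosasco, L. and Poggio, T. (2026). Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.

Ishai, Y., Kushilevitz, E., Ostrovsky, R. and Sahai, A. (2004). Batch codes and their applications. \emph{STOC}.

Kim, S., Sun, Y. and Liang, F. (2026). Sublinearly structured deep neural networks achieve feature learning consistency for compositional functions. arXiv:2606.23477.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Nassimi, D. and Sahni, S. (1981). Data broadcasting in SIMD computers. \emph{IEEE Trans. Comput.}, 30.

Poggio, T., Mhaskar, H., Rosasco, L., Miranda, B. and Liao, Q. (2017). Why and when can deep-but not shallow-networks avoid the curse of dimensionality: a review. \emph{Int. J. Autom. Comput.}, 14.

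Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48.

Smart, N. and Vercauteren, F. (2014). Fully homomorphic SIMD operations. \emph{Des. Codes Cryptogr.}, 71.

Uhlig, D. (1974). On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. \emph{Math. Notes}, 15.

Upfal, E. and Wigderson, A. (1987). How to share memory in a distributed system. \emph{J. ACM}, 34.

Vardi, G., Yehudai, G. and Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. \emph{ICLR}.

Yang, Y. and Fan, J. (2026). Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}.

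Yun, C., Sra, S. and Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}.

Zhang, S., Lu, J. and Zhao, H. (2024). Deep network approximation: beyond ReLU to diverse activation functions. \emph{JMLR}, 25.
\par}

\appendix
\setcounter{lemma}{0}\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}{\bf\large APPENDIX}\end{center}

\section{Theoretical Proofs}

\subsection{Useful Lemmas}

When DNNs are composed, adjacent affine maps merge, so neuron counts and depths add. A circuit with $I$ nonnegative inputs, $S$ gates and depth $L$ becomes a DNN with $L$ hidden layers and at most $L(I+S)$ neurons, by copying all values forward through $\Psi(z)=z$. We use this conversion only at polylogarithmic depth. For integers $z,z'$, a bit $\sigma$ and a real $y\in[0,U]$,
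\begin{equation}\label{eq:gates}
\one\{z\ge z'\}=\Psi(z-z'+1)-\Psi(z-z'),\qquad \sigma y=\Psi\{y-U(1-\sigma)\}.
\end{equation}
Hence integer comparisons, Boolean operations and conditional swaps of bounded nonnegative values take $O(1)$ gates.

\begin{lemma}[Group sums]\label{lem:group}
Fix $R\ge2$ and $U>0$. A circuit with $O(R\log^2R)$ gates and depth $O(\log^2R)$ maps $R$ pairs $(\kappa_a,y_a)$, with nonnegative integer keys $\kappa_a$ and values $y_a\in[0,U]$, to the $R$ sums $\sum_{a':\kappa_{a'}=\kappa_a}y_{a'}$.
\end{lemma}

\begin{proof}
Add zero-valued pairs to make $R$ a power of two. The network of Batcher (1968) sorts $R$ keys in $O(\log^2R)$ rounds of disjoint comparisons. Apply it to the pairs, using \eqref{eq:gates}. In sorted order, put $y^{(0)}=y$ and
\[
y_a^{(j+1)}=y_a^{(j)}+\one\{\kappa_a=\kappa_{a-2^j}\}\,y^{(j)}_{a-2^j},\qquad 0\le j<\log_2R,
\]
omitting terms whose index is out of range. Equal keys are consecutive. By induction, $y_a^{(j)}$ is therefore the sum of the values with key $\kappa_a$ in positions $a-2^j+1,\ldots,a$. Run the same recursion from the other end, add the two results, and subtract $y_a$. This gives the group sums. Finally, repeat the recorded swaps in reverse order to restore the original positions. All values used in \eqref{eq:gates} lie in $[0,RU]$.
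\end{proof}

Two special cases will be used. To \emph{scatter} values $y_a$ to input-dependent positions $i_a\in[A]$, adding those that collide, apply the lemma to the pairs $(i_a,y_a)$ together with $(i,0)$ for $i\in[A]$. To \emph{gather} entries $y_{j_a}$ from an array $(y_j)$, apply it to the pairs $(j,y_j)$ and $(j_a,0)$.

\begin{lemma}[Division and unpacking]\label{lem:div}
(i) For integers $p,b\ge1$, a DNN with $b$ hidden layers of width $4$ maps every $z\in[2^bp]$ to $(\lfloor z/p\rfloor,\,z\bmod p)$. (ii) If $L\ge2$ is a power of two, a DNN with $2L\log_2L$ neurons and $L-1$ hidden layers maps every $z\in[2^L]$ to its $L$ binary digits.
\end{lemma}

\begin{proof}
(i) Start from $(u,v)=(0,z)$. For $i=b-1,\ldots,0$, put $\sigma=\one\{v\ge2^ip\}$ and replace $(u,v)$ by $(2u+\sigma,\,v-2^ip\sigma)$. Each step uses two neurons for $\sigma$ and two to copy $u$ and $v$.

(ii) By (i) with $p=2^b$, a word of $2b$ bits is split into its two halves by $4b$ neurons in $b$ layers. For $b=L/2,L/4,\ldots,1$, split all $L/(2b)$ current words in parallel. Each round uses $2L$ neurons.
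\end{proof}

The halving in (ii) is needed because extracting the digits one at a time, and carrying them forward, would take order $L^2$ neurons.

\begin{lemma}[Counting]\label{lem:count}
Fix points $x_1,\ldots,x_S$ in dimension at most $2sN$, and real thresholds $t_1,\ldots,t_S$. Suppose that scalar DNNs with at most $N$ neurons and at most $h$ hidden layers realize at least $e^{S/8}/2$ patterns $(\one\{f_\theta(x_i)>t_i\})_{i\le S}$. Then $S\le CN^2\min\{N,h\log(2N)\}$.
\end{lemma}

\begin{proof}
A ReLU architecture with $W$ parameters, $U$ units and $L$ layers has pseudodimension $O(\min\{WU,WL\log W\})$ (Bartlett et al., 2019). Here $W\le CN^2$, so the pseudodimension is at most an integer $v$ with $N\le v\le CN^2\min\{N,h\log(2N)\}$. There are at most $2^N$ sequences of widths. If $S\ge v$, Sauer's lemma gives $e^{S/8}/2\le2^N(eS/v)^v$, and hence $S\le Cv$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crt}}

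\begin{proof}
Let $p_1,\ldots,p_R$ be the first $R$ primes and let $Q$ be their product, so that $\log Q=O(R\log R)$. By the Chinese remainder theorem, there are $e_a,W_{ji}\in[Q]$ with
\[
e_{a'}\equiv\one\{a'=a\},\qquad W_{ji}\equiv T_a(i,j)\pmod{p_a}
\]
for all $a,a',i,j$.

Scatter the constants $e_a$ to the positions $i_a$. This gives the vector $v\in\mathbb R^A$ with $v_i=\sum_{a:i_a=i}e_a$. The product $y=Wv$ is an affine operation and uses no gates. Gather the entries $y_{j_a}$, and form the single integer
\[
z=\sum_ae_a\,y_{j_a}=\sum_{a,a'}e_ae_{a'}W_{j_ai_{a'}}.
\]
Modulo $p_a$, only the term with both indices equal to $a$ survives. Therefore
\[
z\equiv T_a(i_a,j_a)\pmod{p_a},\qquad a=1,\ldots,R.
\]
This holds whether or not the row and column indices of different tables coincide. By Lemma~\ref{lem:group} and conversion to layers, $z$ is computed by $O\{(R+A)\log^4(R+A)\}$ neurons in $O\{\log^2(R+A)\}$ layers. No other value needs to be kept.

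Since $0\le z<R^2Q^3$, we have $z\in[2^L]$ for a power of two $L=O(R\log R)$. Lemma~\ref{lem:div}(ii) gives its digits $\sigma_0,\ldots,\sigma_{L-1}$. The integers
\[
z_a=\sum_{\nu<L}(2^\nu\bmod p_a)\,\sigma_\nu
\]
are linear in these digits, lie in $[Lp_a]$, and satisfy $z_a\equiv z\pmod{p_a}$. Apply Lemma~\ref{lem:div}(i) to all of them in parallel, with $b=\log_2L$. The remainders are the required bits. The decoding uses $O(R\log^2R)$ neurons and $O(R\log R)$ layers.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hash}}

\begin{proof}
Identify $[V]$ with the cyclic group $\mathbb Z_V$. For $\ell=0,\ldots,r$, we construct a map $\chi^{\ell}:\{0,1\}^\ell\to\mathbb Z_V^{r+3}$ whose coordinates satisfy (i). For $\ell=0$ there is one string, and any map will do. Given $\chi^\ell$, set
\begin{equation}\label{eq:hash}
\chi^{\ell+1}(u,\sigma)=\sum_{\nu=1}^{r+3}Z_\nu\big(\chi^\ell_\nu(u),\sigma\big),
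\end{equation}
where all entries of the arrays $Z_\nu:[V]\times\{0,1\}\to\mathbb Z_V^{r+3}$ are independent and uniform.

Let $S\subset\{0,1\}^{\ell+1}$ have size $k$, where $1\le k\le J$. By (i), some $u$ in the set of length-$\ell$ prefixes of $S$ is isolated under some $\chi^\ell_\nu$. Choose $\sigma$ with $(u,\sigma)\in S$. No other member of $S$ reads the entry $Z_\nu(\chi_\nu^\ell(u),\sigma)$. Hence $\chi^{\ell+1}(u,\sigma)$ is uniform and independent of the values on the rest of $S$. By induction on $k$, the values of $\chi^{\ell+1}$ on $S$ are independent and uniform.

Fix a coordinate of $\chi^{\ell+1}$ and reveal its $k$ values in order. If at least $k/2$ members are not isolated, at least $k/4$ values repeat an earlier one. Each repetition has conditional probability at most $J/V=2^{-8}$. The event thus has probability at most $2^k2^{-8k/4}=2^{-k}$. The $r+3$ coordinates are independent, so (i) fails for some $S$ with probability at most
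\[
\sum_{k\ge1}2^{rk}\,2^{-(r+3)k}=1/7.
\]
We may therefore fix arrays for which (i) holds, and continue.

At the last step we also require (ii). Since $2r\le J$, any $2r$ values are independent. So (ii) fails with probability at most
\[
(r+3)\cdot V\cdot\frac{2^r}{V}\binom V{2r}V^{-2r}\le\frac{(r+3)2^r}{(2r)!}<\frac12,
\]
where we used $r\ge9$. Both properties hold together with positive probability.

For (iii), each coordinate of each summand in \eqref{eq:hash} is evaluated on all $J$ strings by one gather from a constant array of length $2V$. Each sum is less than $(r+3)V$, so it is reduced modulo $V$ by $O(r)$ comparisons. There are $r$ steps, and $\log_2V<r$. Lemma~\ref{lem:group} gives the stated bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:memory}}

\begin{proof}
Add constant queries so that $J$ is a power of two and $J\ge2r$. This multiplies $J$ by at most $4r$. Put $V=256J$. If $2^r\le V$, a single gather from $T$ proves the first claim. Otherwise take the maps of Lemma~\ref{lem:hash}, and note that $\log_2J<r$. A \emph{slot} is a triple $(a,\nu,y)$ with $1\le a\le\log_2J$, $1\le\nu\le r+3$ and $y\in[V]$. Number the $O(Jr^2)$ slots lexicographically.

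\emph{Step 1: assign slots.} Initially all queries are waiting. Go through the stages $(a,\nu)$ in lexicographic order. At stage $(a,\nu)$, a waiting query $k$ is served if every waiting query $k'$ with $\chi_\nu(u_{k'})=\chi_\nu(u_k)$ has $u_{k'}=u_k$. It then receives the slot $(a,\nu,\chi_\nu(u_k))$ and stops waiting. Two queries receive the same slot exactly when their addresses are equal.

Let $S$ be the set of addresses waiting at the start of pass $a$. A member that is isolated in $S$ stays isolated as others are removed. By Lemma~\ref{lem:hash}(i), if $S$ is nonempty, fewer than $|S|/2$ addresses are waiting after the pass. Thus all queries are served within $\log_2J$ passes.

To implement a stage, take two group sums of the waiting indicators. One is keyed by $\chi_\nu(u_k)$ and the other by the integer with digits $u_k$. A waiting query is served exactly when its two sums agree. Its indicator and slot number are updated using \eqref{eq:gates}. At the end, obtain the binary digits of each slot number by $O(r)$ successive comparisons.

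\emph{Step 2: deliver addresses.} Scatter each bit of $u_k''$ to the slot of query $k$, and test whether each resulting sum is positive. Every occupied slot now holds the string $u''$ common to its queries. The other slots hold zeros.

\emph{Step 3: read all slots.} For a slot $(a,\nu,y)$ and a string $u''$, consider the list
\[
\{u':\ \chi_\nu(u',u'')=y,\ T(u',u'')=1\}.
\]
By Lemma~\ref{lem:hash}(ii), it can be written with $2r^2$ bits, including marks for unused places. For a fixed slot, each of these bits is a function of $u''$. Splitting $u''$ into two halves makes it a table on $[A]^2$, where $2\le A\le\sqrt{2^{r+1}/V}$. Evaluate all these tables by one application of Lemma~\ref{lem:crt}. In the same application, pass on every bit of every $u_k'$ and of every slot number, using an extra table $(i,j)\mapsto i\bmod2$ for each. The total number of tables is $Jr^{O(1)}$.

\emph{Step 4: return answers.} Each query $k$ gathers the list from its slot and tests whether $u_k'$ occurs in it. Since the slot has $y=\chi_\nu(u_k)$, the result is $T(u_k)$.

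Steps 1, 2 and 4 are circuits with $Jr^{O(1)}$ inputs and gates and depth $r^{O(1)}$, so they use $Jr^{O(1)}$ neurons. Step 3 uses $(J+A)r^{O(1)}$ neurons and $Jr^{O(1)}$ layers. This proves the first claim. The second follows by padding the number of queries to $\max\{J,\lceil2^{r/3}\rceil\}$ and enlarging $C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Put $\delta=\eps/(H+1)$, $b=\lceil\log_2(C_1/\delta)\rceil$ and $a=\lceil b/\beta\rceil$, where $C_1$ is a large constant. The value at each node will be represented by the $b$ digits of a number in $\mathbb G=2^{-b}[2^b]$.

\emph{Inputs.} Let $z_i=(2^b-1)x_i$. The event that some $z_i$ has fractional part greater than $1-\zeta$ decreases to the empty set as $\zeta\downarrow0$. Fix $\zeta\in(0,1)$ for which it has probability at most $\eta$. Outside this event, long division gives the digits of $\lfloor z_i\rfloor$ exactly if each test $\one\{v\ge2^j\}$ is replaced by
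\[
\zeta^{-1}\{\Psi(v-2^j+\zeta)-\Psi(v-2^j)\},
\]
because every remainder $v$ has the same fractional part as $z_i$. This takes $O(d_0b^2)$ neurons and $b$ layers. Also $|x_i-2^{-b}\lfloor z_i\rfloor|\le2^{1-b}\le\delta$.

\emph{Constituents.} For $u\in\mathbb G^s$, let $\bar u$ keep the first $a$ digits of each coordinate. Take the Taylor polynomial of $g$ of degree $q$ at $\bar u$, and round its coefficients to multiples of $2^{-b}$. Evaluate it at $u$, clip to $[0,1-2^{-b}]$, and round down to $\mathbb G$. The result $\hat g(u)$ satisfies
\[
|\hat g(u)-g(u)|\le C(2^{-a\beta}+2^{-b})\le\delta.
\]
The coefficients are bounded, so their rounded values are affine functions of $O(b)$ bits, each determined by $g$ and $\bar u$. The value before clipping is a polynomial of degree at most $q+1$ in these bits and the digits of $u$. A product of $j$ bits is the single gate $\Psi(\sigma_1+\cdots+\sigma_j-j+1)$. The clipped value is a multiple of $2^{-(q+1)b}$, so its first $b$ digits are found by integer comparisons. Given the coefficient bits and $u$, a DNN with $b^{O(1)}$ neurons thus outputs the digits of $\hat g(u)$. This DNN does not depend on $g$.

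\emph{Levels.} Store all coefficient bits in one table $T$, addressed by the label of the constituent, the index of the bit, and $\bar u$. Add one address bit which, when set, makes $T$ return the next address bit. Queries of this kind pass the digits of $u$ through the lookup. The table has size
\[
2^r\le C\,D\,b\,2^{sa}\le CbM.
\]
Level $\ell$ needs $O(bk_\ell)$ queries, whose addresses consist of constants and digits from level $\ell-1$. Answer them by Theorem~\ref{thm:memory}, and then run the $k_\ell$ small DNNs above in parallel. This uses at most $\Lambda(k_\ell+M^{1/3})$ neurons. Alternatively, pad the number of queries to at least $t$. The level then uses at most $\Lambda(t+\sqrt{M/t})$ neurons and $\Lambda t$ layers. Summing over the levels gives the stated sizes.

By Assumption~\ref{ass:1}(ii), the largest coordinate error grows by at most $\delta$ per level. Outside the exceptional event, the final error is at most $(H+1)\delta=\eps$. A last layer applying $y\mapsto\Psi(y)-\Psi(y-1)$ keeps all outputs in $[0,1]$.
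\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Passing from bump functions to a VC bound is a standard method (Yarotsky, 2017). Here we must also transmit each first-level constituent to the root without attenuation, using smooth nonexpansive maps.

\emph{Upper levels.} Let $\xi_1,\ldots,\xi_s$ be independent, with a common smooth symmetric density supported in $[-0.01,0.01]$. Put $\mu=\E\max_i\xi_i\in[0,0.01]$ and
\[
g^+(u)=\E\max_i(u_i+\xi_i)-\mu,\qquad g^-(u)=-g^+(-u).
\]
Both maps are smooth and nonexpansive, and lie between $\min_iu_i$ and $\max_iu_i$. If $u_i$ exceeds all other coordinates by at least $0.02$, then $g^+(u)=u_i-\mu$. If it is below all others by at least $0.02$, then $g^-(u)=u_i+\mu$. At levels $\ell\ge2$, use $g^+$ for even $\ell$ and $g^-$ for odd $\ell$.

\emph{First level.} There are $m=d_0/s$ nodes, and node $k$ reads a block $x_{(k)}$. Put $m'=\min\{m,D-2\}\ge cD$. For an integer $G\ge1$, divide $[0.4,0.6]^s$ into $G^s$ cubes with side $\Delta=0.2/G$ and centers $o_j$. Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(-1/2,1/2)^s$ and equal to $1$ on $[-1/4,1/4]^s$. For signs $\omega=(\omega_{kj})$ and $k\le m'$, let
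\[
g_{k}(u)=\frac14+\frac{u_1}2+\delta\sum_j\omega_{kj}\,\varphi\Big(\frac{u-o_j}{\Delta}\Big),\qquad \delta=c_1\Delta^\beta.
\]
For $k>m'$, put $g_k=g_1$. Derivatives of order $i$ of the bump sum are $O(c_1\Delta^{\beta-i})$. Since $\beta\ge1$, a small $c_1$ and a large $B_0$ ensure Assumption~\ref{ass:1} and $\delta\le0.01$. Call the resulting function $f_\omega$, and let $f_0$ be the function without bumps. Both belong to $\cT(d_0,D)$.

\emph{The distribution.} Define a box $\cB_k$ as follows. The coordinates of block $k$ lie in $[0.4,0.6]$. Any other coordinate lies in $[0,0.2]$ if its lowest common ancestor with node $k$ is at an even level, and in $[0.8,1]$ otherwise. On $\cB_k$, the subtrees joining the path from $k$ to the root have outputs in $[0.25,0.35]$ when they join at even levels, and in $[0.65,0.75]$ when they join at odd levels. The value on the path therefore alternates between $g_k$ and $g_k-\mu$, and stays in $[0.43,0.56]$. Hence
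\begin{equation}\label{eq:path}
f_\omega(x)=g_k(x_{(k)})-\mu\one\{H\text{ is even}\},\qquad x\in\cB_k,
\end{equation}
and likewise for $f_0$.

Let $P_k$ be the product distribution on $\cB_k$ whose marginal densities are translates of $10\sin^2(5\pi t)$, $0\le t\le0.2$. This density vanishes at the endpoints and has finite Fisher information $I$. Set
\[
P=\frac1{2m}\sum_{k\le m}P_k+\frac1{2m'}\sum_{k\le m'}\mathrm{Unif}(\cB_k).
\]

\emph{The term $d_0$.} Suppose $\|f_0-f_\theta\|_{L^2(P)}\le\eps$. Let $\Pi$ be the orthogonal projection onto the kernel of $w_1$. Let $i(k)$ be the first coordinate of block $k$, and let $v_k$ be column $i(k)$ of $\Pi$, so that $\|v_k\|_2^2=\Pi_{i(k)i(k)}$. The network is constant in the direction $v_k$. By \eqref{eq:path}, the derivative of $f_0$ in this direction equals $\|v_k\|_2^2/2$ on $\cB_k$. Let $\rho_k$ be the density of $P_k$. Integration by parts and the Cauchy--Schwarz inequality give
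\[
\tfrac12\|v_k\|_2^2=-\int(f_0-f_\theta)\,\partial_{v_k}\rho_k\le\|f_0-f_\theta\|_{L^2(P_k)}\sqrt I\,\|v_k\|_2,
\]
because the coordinates of $\nabla\log\rho_k$ are independent and centered. The complementary projection has nonnegative diagonal and trace at most $d_1$, so $\sum_k\|v_k\|_2^2\ge m-d_1$. It follows that $\eps^2\ge(1-d_1/m)/(8I)$. If $\eps_0^2\le1/(16I)$, then $N\ge d_1\ge d_0/(2s)$.

\emph{The remaining bounds.} Choose the largest $G$ with $\delta\ge2^{s/2+2}\eps$. For small $\eps_0$ it exists, and $S:=m'G^s\ge cD\eps^{-s/\beta}$. For $k\le m'$, let $C_{kj}$ be the part of $\cB_k$ where $\|x_{(k)}-o_j\|_\infty\le\Delta/4$. Then $f_\omega=f_0+\delta\omega_{kj}$ on $C_{kj}$, and
\[
P\ge2^{-s-1}S^{-1}\sum_{k,j}\mathrm{Unif}(C_{kj}).
\]
Fix an approximating network $f_{\theta(\omega)}$ for each $\omega$, and draw $X_{kj}$ uniformly from $C_{kj}$. Guess that $\omega_{kj}=1$ exactly when $f_{\theta(\omega)}(X_{kj})>f_0(X_{kj})$. A wrong guess implies an error of at least $\delta$ at $X_{kj}$. The expected fraction of wrong guesses is thus at most $2^{s+1}\eps^2/\delta^2\le1/8$.

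Fix points for which this fraction, averaged over $\omega$, is at most $1/8$. For at least half of the $2^S$ sign vectors, the guess is within Hamming distance $S/4$ of $\omega$. By Hoeffding's inequality, a Hamming ball of this radius contains at most $2^Se^{-S/8}$ vectors. The networks therefore realize at least $e^{S/8}/2$ patterns. Since $d_0\le2sN$, Lemma~\ref{lem:count} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:reg}}

\begin{proof}
(i) Apply Theorem~\ref{thm:upper} with $\eps=\eps_n$ and $\eta=\eps_n^2$, giving every node its own constituent label. The network depends on $f$ only through $T$. We obtain a finite family $\mathcal F$ with $\log|\mathcal F|\le2^r\le n\eps_n^2\log^Cn$, which approximates every target with squared error at most $2\eps_n^2$. When the target and all members of a finite family take values in $[0,1]$, least squares satisfies
\[
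\E\|\hat f-f\|_{L^2(P)}^2\le4\min_{g\in\mathcal F}\|g-f\|_{L^2(P)}^2+C(1+\log|\mathcal F|)/n
\]
(Schmidt-Hieber, 2020, Lemma 4). This proves (i).

(ii) Use the functions $f_\omega$ above, for which now $m'=m$. The boxes $\cB_k$ are disjoint. By \eqref{eq:path}, different signs act on disjoint parts of the support of $P$, and flipping one sign changes $f_\omega$ by a squared $L^2(P)$ distance between $c\delta^2/S$ and $C\delta^2/S$. Choose $G=\lceil C'(n/d_0)^{1/(2\beta+s)}\rceil$ with $C'$ large. The Kullback--Leibler divergence between neighboring models is then at most $Cn\delta^2/S\le1/2$. Assouad's lemma bounds the risk below by $c\delta^2\ge c\eps_n^2$. Finally, if a DNN estimator has risk at most $\eps^2$, every target is within $\eps$ of one of its possible outputs, and Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sup}}

\begin{proof}
We may assume $\eps_0<1/12$. Take the first-level functions $g_k$ from the proof of Theorem~\ref{thm:lower}, with $m'=m$ and the same choice of $G$. Set the first coordinate of block $k$ to $t_k$ and all other coordinates to zero. The target then equals $(1/4+t_k/2)_{k\le m}$.

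Suppose that a hidden layer has fewer than $m$ neurons. By the Borsuk--Ulam theorem, it takes the same value at two opposite points $t$ and $\one-t$ of the boundary of $[0,1]^m$. The targets at these points differ by $1/2$ in some coordinate, which contradicts $\eps<1/4$. So every hidden layer has width at least $m$, and $h\le N/m$.

Append a layer that computes $\sum_k\Psi(f_{\theta,k}-1/3)$. At the point where block $k$ equals $o_j$ and all other blocks vanish, this sum equals $f_{\theta,k}-1/3$. Since $\delta>\eps$, comparing it with a fixed threshold recovers $\omega_{kj}$. Scalar DNNs with at most $2N$ neurons and at most $2N/m$ hidden layers therefore realize all patterns on $mG^s\ge cm\eps^{-s/\beta}$ points. Lemma~\ref{lem:count} gives $m\eps^{-s/\beta}\le CN^3\log(2N)/m$.
\end{proof}

\end{document}
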